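# Undecidability of lawn mowing with a nonconvex polygonal cutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lawn mowing problem, a cutter of fixed shape is translated along a closed curve so as to cover a given planar region, and the curve is to be as short as possible. Arkin, Fekete and Mitchell proved that the problem is NP-hard. We show that for suitable nonconvex cutters no algorithm solves it exactly. There are a fixed polygonal cutter and a fixed rational number $L$ for which it is undecidable whether a given simple polygon with rational vertices has a lawn mower tour of Euclidean length at most $L$. More precisely, this problem is $\Pi_1$-complete.

The cutter may translate in any direction, and there are no obstacles. It can be chosen to be a monotone polygon arbitrarily close to any prescribed convex body, such as the square or the disk. The cases of the square and the disk themselves remain open.

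## 1. Introduction

Suppose that a tool must pass over every point of a planar region, and that we pay for the distance it travels. This is the *lawn mowing problem* of Arkin, Fekete and Mitchell [2], a basic model for painting, inspection and search.

The problem is a traveling salesman problem with a continuum of clients, one for each point of the region. With finitely many clients, an optimal tour can be found by trying every order and solving a finite algebraic problem for each. With a continuum of clients, it is not clear that any finite procedure will do. So there is a question that comes before running time: is there an exact algorithm at all?

Arkin et al. treat square and circular cutters, and they propose other shapes for further study. We show that an arbitrarily small change to either shape can make the problem undecidable.

### 1.1. Related work

Arkin et al. [2] prove NP-hardness for a square cutter, even in simple polygons. They give constant-factor approximations for square and circular cutters. They also observe that a tour may need very many bends, and they suggest pseudopolynomial bounds or structured descriptions of tours as remedies. The version with finitely many clients was studied by Arkin and Hassin [3].

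The closest earlier work concerns the circular cutter. Fekete, Krupke, Perk, Rieck and Scheffer [5] show that optimal tours may need irrational coordinates. They ask whether the problem is $\exists\mathbb R$-complete, as the art gallery problem is [1]. In [6] they show that an optimal tour of a $2\times2$ square, for a disk of diameter 1, cannot be expressed by radicals. Such algebraic obstacles are compatible with decidability, by Tarski's theorem [11].

Undecidability is known for several problems about trajectories that follow prescribed rules. These include ray tracing in three dimensions [10], piecewise affine maps [8] and hybrid automata [7]. We borrow two ideas from that literature: storing a counter as a power of $1/2$ (see [7]), and fitting infinitely many steps into a bounded interval by shrinking them geometrically (see [4]). A mower, however, follows no rules. Every step of the computation has to be forced by coverage and total length alone.

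Our length estimate is a polygonal form of the Cauchy–Crofton formula. As in the NP-hardness proof of [2], the length bound is chosen so that a tour meeting it can waste nothing.

### 1.2. Main results

All results concern Euclidean length and unrestricted translation. For every convex body $K$ and every $\eta>0$ we obtain a rational number $L$ and a nonconvex, $x$-monotone polygon $\chi$ that contains $K$ and lies within distance $\eta$ of it. For the cutter $\chi$ we prove the following.

- Deciding whether a polygonal region has a lawn mower tour of length at most $L$ is $\Pi_1$-complete. This holds even for connected regions that have a bounded number of vertices and lie in a fixed box (Theorem 2).
- The same problem is $\Pi_1$-complete for simple polygons (Corollary 1). In particular, it is not in $\exists\mathbb R$.
- It is also undecidable whether the infimum of the lengths of *polygonal* lawn mower tours is at most $L$ (Corollary 2).

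Section 3 encodes a counter machine in a problem about tiling intervals. Section 4 shows that such tilings correspond to shortest paths meeting certain families of wedges. Section 5 assembles the wedges into one cutter.

## 2. Preliminaries

The cutter $\chi$ is a simple polygon, and the region $R$ is a polygonal region, possibly with holes. Both are closed and have rational vertices. A *tour* is a closed rectifiable curve $\Gamma$, of length $|\Gamma|$. It is a *lawn mower tour* for $R$ if $R\subseteq\Gamma+\chi$. With $N=-\chi$, a point $p$ is mowed exactly when $\Gamma$ meets $p+N$. By the Arzelà–Ascoli theorem a shortest lawn mower tour exists, and we call its length $\ell^*(R)$. For subsets of the line, $|\cdot|$ denotes Lebesgue measure.

A closed curve is at least as long as the perimeter of its convex hull. If the hull has interior points, equality holds only when the curve runs once around its boundary.

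A problem is in $\Pi_1$ if its no-instances are recursively enumerable.

**Lemma 1.** *The problem of deciding whether $\ell^*(R)\le L$ is in $\Pi_1$.*

**Proof.** Consider the following statement: there is a closed polygon $q_1\dots q_k$ of length at most $L$ such that every point of $R$ is within distance $L/k$ of some $q_i+\chi$. If $\ell^*(R)\le L$, sampling an optimal tour proves it for every $k$. If it holds for every $k$, a subsequence of these polygons converges to a lawn mower tour of length at most $L$. For each $k$ the statement is a first-order sentence about the reals, and so it is decidable [11]. □

A *two-counter machine* has finitely many states and *transitions*. A transition leads from one state to another and acts on one counter. It increments the counter, decrements it provided it is positive, or leaves it unchanged provided it is zero. The machine halts when no transition applies. By Minsky's theorem [9, Ch. 14], there is a deterministic such machine $\mathcal M$ for which it is $\Pi_1$-complete to decide, given $m$, whether $\mathcal M$ runs forever from the counter values $(m,0)$. We fix this machine.

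## 3. Tiling intervals in layers

A *tiling system* has finitely many *layers* $j$ and *types* $i$. Layer $j$ has a rational *weight* $\mu_j\ge0$ and a *target* $G_j\subseteq[0,2]$, which is a closed rational interval of positive length. The layer is *exact* if $\mu_j>0$.

Each type occurs in some of the layers. Every layer contains a type, and every type occurs in an exact layer. The *prototype* of a type consists of a rational point, its *pin*, and one closed rational interval for each layer in which the type occurs. The pin is interior to all these intervals.

A *tile* is the image of a prototype under an increasing affine map of the line. Its *size* is the sum over $j$ of $\mu_j$ times the length of its interval in layer $j$. Thus a tile of type $i$ with pin $x$ and size $h$ occupies
$$[x-a_{ij}h,\;x+b_{ij}h]$$
in layer $j$, where $a_{ij},b_{ij}$ are positive rationals with $\sum_j\mu_j(a_{ij}+b_{ij})=1$. Such sums run over the layers containing type $i$. We require that
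$$b_{ij}\le \tfrac14\ \text{ in all layers},\qquad b_{ij}\le a_{ij}\ \text{ in exact layers}.\tag{1}$$

A *solution* is a countable family of tiles with three properties.

- **(T1)** Every tile has $0<x\le h$.
- **(T2)** In each layer $j$, the intervals cover $G_j\setminus\{0\}$.
- **(T3)** In each exact layer $j$, the intervals lie in $G_j$ and have disjoint interiors.

By (T1) and (T3), the size of a tile in a solution is within constant factors of its pin. Hence only finitely many tiles reach beyond any given $t>0$.

**Theorem 1.** *Given $m$, one can compute a tiling system that has a solution if and only if $\mathcal M$ runs forever from $(m,0)$. Only the targets of two layers of weight $0$ depend on $m$.*

**Proof.** Put $\rho=9/10$, $w=1/1000$ and $\sigma=[1+w,1+2w]$. For $k\ge0$, step $k$ of the computation will be recorded in the interval $\rho^k\sigma$, which we call *slot $k$*.

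The types are a *clock*, with pin 1, a *selector* $\mathsf S_\tau$ for each transition $\tau$, and two *register* types $\mathsf D^+,\mathsf D^-$ for each counter. The *basic interval* of a selector is $\sigma$. Those of $\mathsf D^+$ and $\mathsf D^-$ are the left and right halves of $\sigma$. The pins of these types are the midpoints of their basic intervals. They use their basic intervals in each layer where they occur, unless we say otherwise.

*The clock.* For each $z\in\{1+w,1+2w\}$, take a layer of weight 1 and target $[0,z]$ that contains only the clock, with interval $[\rho z,z]$. The clock tiles of a solution appear in both layers in the order of their pins. The rightmost one has right ends $1+w$ and $1+2w$, so it is the prototype. By induction, the clock tiles are exactly the prototype multiplied by $\rho^k$, for $k\ge0$.

*The slots.* Take three layers with target $[0,1+2w]$ in which the clock has the interval $[\rho(1+2w),1+w]$. In each of them, exactly the slots remain to be tiled.

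The first has weight $3/(2w)$ and contains the selectors. The other two have weight $5/(2w)$, and each contains the register types of one counter. All further layers have weight 0. By (T1), a selector occupies at least $2/3$ of its slot, and a register tile at least $2/5$. So slot $k$ is filled by a single selector, say $\mathsf S_{\tau_k}$, and it holds at most two register tiles for each counter.

*The registers.* For each counter add two layers.

- The first has target $[0,1+4w/3]$. It contains $\mathsf D^+$, and the clock with interval $[\rho(1+4w/3),1+w]$.
- The second has target $[0,1+2w]$. It contains $\mathsf D^-$, and the clock with interval $[\rho(1+2w),1+5w/3]$.

They force the left third of each slot to be covered by $\mathsf D^+$, and the right third by $\mathsf D^-$. So slot $k$ holds one tile of each type, in this order. Put $p^+=1+w$ and $p^-=1+2w$. The two tiles are the images of their prototypes under
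$$t\mapsto\rho^k\bigl(p^\pm+(1\pm\xi_k/10)(t-p^\pm)\bigr),\tag{2}$$
for a real number $\xi_k$ with $|\xi_k|\le2$. Each counter has its own sequence $(\xi_k)$.

In the next two groups of layers, the target is $[0,1]$ and the clock has the interval $[1-w,1+3w]$. The clock tiles leave uncovered only the *gaps*
$$\bigl(\rho^{k+1}(1+3w),\;\rho^k(1-w)\bigr),\qquad k\ge0.$$
Gap $k$ lies between slots $k+1$ and $k$. To *extend a selector to the left* is to move the left end of its prototype interval to $\rho$. To *extend it to the right* is to move the right end to $1/\rho$. In slot $k$, the first extension covers gap $k$ and the second covers gap $k-1$. Neither meets any other gap.

*The states.* For each transition $\tau$, add a layer containing the clock and all selectors. Extend $\mathsf S_{\tau'}$ to the left if $\tau'\ne\tau$. Extend it to the right if $\tau'$ starts in the state where $\tau$ ends. Gap $k$ is covered in all these layers exactly when $\tau_{k+1}$ starts where $\tau_k$ ends.

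*The arithmetic.* Consider a transition $\tau$, a counter, and an inequality
$$sA\xi+s'A'\xi'\ge\kappa,\tag{3}$$
where $s,s'$ are signs, $(A,A')\in\{(1,1),(1,2),(2,1)\}$, and $\kappa$ is rational with $|\kappa|\le2$. We describe a layer that enforces (3) for $(\xi,\xi')=(\xi_k,\xi_{k+1})$ whenever $\tau_k=\tau$.

The layer contains the clock, the types $\mathsf D^s$ and $\mathsf D^{s'}$, and all selectors except $\mathsf S_\tau$, extended to the left. Put $d=p^s-\rho p^{s'}$ and $Z=A+A'+\kappa/10$. Move the left end of $\mathsf D^s$ to $p^s-Ad/Z$. Move the right end of $\mathsf D^{s'}$ to $p^{s'}+A'd/(\rho Z)$. If $s=s'$, both changes apply to the same type.

By (2), the moved left end for slot $k$ is $\rho^k(p^s-\omega d)$, and the moved right end for slot $k+1$ is $\rho^k(\rho p^{s'}+\omega'd)$, where
$$\omega=\frac{(1+s\xi_k/10)A}{Z},\qquad \omega'=\frac{(1+s'\xi_{k+1}/10)A'}{Z}.$$
We have $\omega,\omega'\in[1/4,6/7]$ and $0.099<d<0.102$, so both ends lie in gap $k$. If $\tau_k\ne\tau$, a selector covers this gap. Otherwise it is covered exactly when $\omega+\omega'\ge1$, which is (3).

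We represent the counter value $v$ by $\xi=2^{-v}$. For each transition and each counter we impose the appropriate line of the following table. Each line is a conjunction of inequalities of the form (3).

| Action on the counter | Conditions |
|---|---|
| none | $\xi'=\xi$ |
| increment | $2\xi'=\xi$ |
| decrement | $\xi'=2\xi$ and $\xi+\xi'\le3/2$ |
| test for zero | $\xi'=\xi$ and $\xi+\xi'\ge2$ |

*The input.* Add a layer with target $\sigma$ that contains only the selectors of transitions leaving the initial state. Let $\bar\xi=2^{-m}$ for the first counter and $\bar\xi=1$ for the second. For each counter and each sign, add a layer containing only $\mathsf D^\pm$. Its target is the subinterval of $\sigma$ that has $p^\pm$ as an endpoint and has length $(1\pm\bar\xi/10)w/2$. These layers force $\xi_0=\bar\xi$.

Every prototype has size greater than 1 and extends less than $1/4$ to the right of its pin. In exact layers, the pin is at or to the right of the midpoint. So (1) holds.

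By induction on $k$, a solution describes an infinite run of $\mathcal M$. Conversely, an infinite run defines tiles as above with $0<\xi_k\le1$, and these satisfy (T2) and (T3). The tiles of step $k$ have pins at most $1.002\rho^k$ and sizes at least $1.125\rho^k$, so (T1) holds too. □

## 4. Paths that encode tilings

Fix a tiling system with types $1,\dots,n$. We shall represent a tile with pin $x$ and size $h$ by a detour that reaches the point $(x,ch)$, where $c$ is a small constant. Two properties are needed. Reaching height $y$ should cost exactly $2y$ when $y\ge cx$, and it should cost strictly more than $2y$ otherwise. The second property will enforce (T1).

We use three lines through the origin: the *ceiling* $y=cx$, the *floor* $y=-fx$, and, below the floor for $x>0$, the *base* $y=-\delta x$. A path follows the base in the unit direction $e_0$, from left to right. A detour climbs to the ceiling in a direction $e_1$. It then makes a vertical spike in the directions $e_2=(0,1)$ and $e_3=(0,-1)$, and returns to the base in a direction $e_4$.

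**Lemma 2.** *There is a sequence of choices of rational unit vectors $e_0,e_1,e_4$ and positive rationals $c,f,\delta$, with $e_0$ a positive multiple of $(1,-\delta)$ and*
$$c\to0,\quad f/c\to\tfrac14,\quad \delta/c\to1,\quad e_1\to(\tfrac35,\tfrac45),\quad e_4\to(\tfrac35,-\tfrac45),$$
*for which the following hold.*

*(i) The vector $e_1-e_4$ is perpendicular to the floor, and $2e_2-e_1+e_4$ is perpendicular to the ceiling.*

*(ii) Let $T=(x,cx)$ with $x>0$. Let the lines through $T$ with directions $e_1$ and $e_4$ meet the base in $T_-$ and $T_+$. Then the incenter of the triangle $T_-TT_+$ lies on the floor, and $|T_-T|+|TT_+|-|T_-T_+|=2cx$.*

**Proof.** For a small rational $\varepsilon>0$, put $k=(2+2\varepsilon+\varepsilon^2)/(2-2\varepsilon+\varepsilon^2)$. The hyperbola $1+v^2=k(1+u^2)$ contains the rational point $(u,v)=(1-\varepsilon,1+\varepsilon)$, so rational points are dense on it. Choose one with $v>u>0$, in such a way that $u,v\to3$ as $\varepsilon\to0$. Set
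$$e_1=\frac{(2u,\,u^2-1)}{u^2+1},\qquad e_4=\frac{(2v,\,1-v^2)}{v^2+1}.$$
Write their polar angles as $\psi-\beta$ and $-\psi-\beta$. Then $\beta>0$, $\beta\to0$ and $\sin\psi\to4/5$. Put
$$q=1-\sin\psi\cos\beta,\quad r=\cos\psi\sin\beta,\quad f=\tan\beta,\quad c=\frac{\sin\psi\sin\beta}{q}.$$
Since $e_1-e_4=2\sin\psi\,(\sin\beta,\cos\beta)$, the numbers $q,f,c$ are rational and (i) holds.

By scaling, it suffices to prove (ii) for $x=q$. Let $M$ be the foot of the perpendicular from $T$ to the floor. It is a rational point, with $|TM|=\sin\beta$ and $|M|=\cos\beta-\sin\psi$. Both lines through $T$ make the angle $\psi$ with the floor. They therefore touch the circle of radius $r$ about $M$, at distance $\sin\beta\sin\psi=cq$ from $T$.

Define the base to be the lower tangent from the origin to this circle. The circle is then the incircle of $T_-TT_+$, which gives (ii). Moreover, $\delta=\tan(\beta+\arcsin(r/|M|))\sim4\beta$, while $c\sim4\beta$ and $f\sim\beta$.

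It remains to show that $e_0$ is rational. We have
$$q=\frac1{1+u^2}+\frac1{1+v^2},\qquad r=\frac1{1+u^2}-\frac1{1+v^2},$$
so $r/q=2\varepsilon/(2+\varepsilon^2)$. The length $p$ of the tangent from the origin satisfies $p^2=|M|^2-r^2=q^2-2r^2$. Hence $p=q(2-\varepsilon^2)/(2+\varepsilon^2)$ is rational. In complex notation, $e_0=M(p-r\sqrt{-1})/|M|^2$. □

For the rest of this section we take $c$ sufficiently small along this sequence. The threshold depends on the prototypes and weights, but not on the targets. The notation $o(1)$ refers to $c\to0$.

Put $n_1=e_1-e_0$, $n_2=e_2-e_1$, $n_3=e_3-e_4$ and $n_4=e_4-e_0$. By (i) we may define
$$\lambda_F=-n_1\cdot(1,-f)=-n_4\cdot(1,-f),\qquad \lambda_C=-n_2\cdot(1,c)=-n_3\cdot(1,c).$$
These tend to $2/5$ and $3/5$. For $P=(x,y)$ define four linear functions:
$$\begin{aligned}
x_F^-(P)&=-n_1\cdot P/\lambda_F=x-\alpha_1(y+fx),&
x_F^+(P)&=-n_4\cdot P/\lambda_F=x+\alpha_4(y+fx),\\
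x_C^-(P)&=-n_2\cdot P/\lambda_C=x-\alpha_2(y-cx),&
x_C^+(P)&=-n_3\cdot P/\lambda_C=x+\alpha_3(y-cx).
\end{aligned}$$
Here $\alpha_1,\alpha_4\to2$ and $\alpha_2,\alpha_3\to1/3$. Since $n_1+n_2-n_3-n_4=2e_2$,
$$\lambda_F(x_F^+-x_F^-)+\lambda_C(x_C^+-x_C^-)=2y.\tag{4}$$

The *excess* of a path $\pi$ from $P$ to $Q$ is $\operatorname{ex}(\pi)=|\pi|-e_0\cdot(Q-P)$. For a linear function $g$, let $\operatorname{dec}g$ be its total decrease, or negative variation, along $\pi$.

**Lemma 3.** *Every rectifiable path satisfies*
$$\operatorname{ex}(\pi)\ge\lambda_F(\operatorname{dec}x_F^-+\operatorname{dec}x_F^+)+\lambda_C(\operatorname{dec}x_C^-+\operatorname{dec}x_C^+).$$

**Proof.** The points $\pm e_0,\pm e_1,\pm e_2,\pm e_4$ are the vertices of an octagon inscribed in the unit circle. It is centrally symmetric with edge vectors $\pm n_k$, so it is the Minkowski sum of the four segments $[-n_k/2,n_k/2]$. As $e_0=-\frac12\sum_kn_k$, it contains $e_0+\sum_{k\in S}n_k$ for every $S\subseteq\{1,2,3,4\}$. Therefore
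$$|v|\ge e_0\cdot v+\sum_k\max(0,n_k\cdot v)$$
for every vector $v$. Integrate along $\pi$. □

Next we define some *wedges*. Each is a vertical half-strip with a pointed end, whose tip is the origin:
$$\begin{aligned}
W_F&=\{|x|\le2,\ x_F^+\le0\le x_F^-\},\\
W_C&=\{|x|\le2,\ x_C^+\le0\le x_C^-\},\\
W_{ij}&=\{|x|\le2,\ -b_{ij}y\le cx\le a_{ij}y\}.
\end{aligned}$$
The first two open downward. The last is defined when type $i$ occurs in layer $j$, and it opens upward.

Type $i$ is assigned the *site* $O_i=100i\,e_0$ on the base. Put $F(t)=(t,-ft)$ for $t\ge0$, and $F(t)=(t,-\delta t)$ for $t<0$. A path is *valid* if it satisfies three conditions.

- **(F)** It meets $O_i+F(t)+W_F$ for every $i$ and every $t\in[-10,10]$.
- **(C)** It meets $O_i+(t,ct)+W_C$ for every $i$ and every $t\in[0,10]$.
- **(L)** For every layer $j$ and every $t\in G_j$, it meets $O_i+(t,0)+W_{ij}$ for some type $i$ of that layer.

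In the situation of (L), we say that the meeting point *serves* $t$ in layer $j$. If that point is $O_i+(x,y)$, then
$$t\in[x-a_{ij}y/c,\;x+b_{ij}y/c].\tag{5}$$
Finally, put
$$\Delta=2c\sum_j\mu_j|G_j|.$$

**Lemma 4.** *Suppose that the tiling system has a solution. Then any segment of the base containing $O_1-20e_0$ and $O_n+20e_0$ can be turned, by adding detours, into a valid path of excess $\Delta$. For every $\varepsilon>0$, it can also be turned into a valid polygonal path of excess at most $\Delta+\varepsilon$. In both cases each required wedge is met within vertical distance 1 of its tip.*

**Proof.** Consider a tile of type $i$ with pin $x$ and size $h$, and use coordinates centered at $O_i$. Replace the segment $T_-T_+$ of Lemma 2 by the path
$$T_-\to T\to(x,ch)\to T\to T_+.$$
By (T1), this adds the length $2cx+2(ch-cx)=2ch$. The abscissas of $T_\pm$ are $(1+O(c))x$. So by (T1) and (T3), the replaced segments are disjoint. By (T2) and (T3), the added lengths sum to $\Delta$. All heights involved are $O(c)$.

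Condition (L) for $t>0$ follows from (T2), using the tops of the spikes. The point $O_i$ serves $t=0$. Condition (C) holds because the path without its spikes is a graph on or below the ceiling.

For (F), use the point of the base with abscissa $t$, unless that point has been removed. In that case it lies between some $T_-$ and $T_+$. Let $F(t_0)$ be the incenter of their triangle. The bisectors at $T_-$ and $T_+$ are perpendicular to $n_1$ and $n_4$, so $x_F^-(T_-)=t_0=x_F^+(T_+)$. Both points are below the floor. Hence $F(t)+W_F$ contains $T_-$ if $t\le t_0$, and it contains $T_+$ if $t\ge t_0$.

For a polygonal path, omit the tiles with pins below a small number $\zeta$. Finitely many tiles remain. The omitted ones cover only values $t=O(\zeta)$, and these can be served by one vertical spike of height $O(\zeta)$ at each $O_i$. □

The converse is the main step. It assumes nothing about the order in which the path meets the wedges.

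**Lemma 5.** *Suppose that a valid path $\pi$ stays within distance $1/2$ of the base and has excess at most $\Delta$. Then the tiling system has a solution.*

**Proof.** We divide the points that can serve a target into groups. Each group is assigned a part of the excess, its *cost*, which we compare with the amount that it serves.

*Shadows.* Fix a site $O_i$ and use it as the origin $O$. Let $X$ be the compact set of points of $\pi$ with
$$|x|\le4,\qquad y\ge0,\qquad y\ge-4cx.$$
Since $b_{ij}\le1/4$, every point that serves a target at this site lies in $X$. All points of $X$ have $y<1$.

For $P=(x,y)\in X$, define its *shadow* by
$$I(P)=\{t:\ x_F^-(P)<x_F^-(F(t)),\ \ x_F^+(P)>x_F^+(F(t))\}.$$
The functions $x_F^\pm(F(t))$ equal $t$ for $t\ge0$. For $t\le0$ they are linear with slope $1+o(1)$. Let $d$ be the height of $P$ above $F(x)$. Then $d\ge(3/4-o(1))y$, and $d>0$ unless $P=O$. So for $P\ne O$ the shadow is an open interval extending $(2+o(1))d$ to each side of $x$. In particular,
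$$I(P)\subset(-10,10),\qquad |I(P)|\ge2.9\,y.\tag{6}$$

Also let $I'(P)=(x_C^-(P),x_C^+(P))$, which is empty if $y\le cx$. If $P\neq O$ and $I(P)\subset(0,\infty)$, then
$$I'(P)\subseteq I(P)=(x_F^-(P),x_F^+(P)).$$
Put $U=\bigcup_{P\in X}I(P)$ and $U'=(0,10)\cap\bigcup_{P\in X}I'(P)$.

Let $t\in I(P)$. By (F), the path has a point $Q$ in $F(t)+W_F$. If $Q$ precedes $P$, then $x_F^-$ falls from at least $x_F^-(F(t))$ to below this level. If $P$ precedes $Q$, then $x_F^+$ falls from above $x_F^+(F(t))$ to at most this level. By (C), the same argument applies to $x_C^\pm$ and each $t\in U'$.

The total decrease of a function is at least the measure of the set of levels that it passes in this way. Different sites give disjoint sets of levels, since they are 100 apart. So by Lemma 3, the sum over all sites of
$$0.39\,|U\cap(-\infty,0)|+\lambda_F|U\cap[0,\infty)|+\lambda_C|U'|\tag{7}$$
is at most $\operatorname{ex}(\pi)$.

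*Groups.* Let $u$ be the least nonnegative number outside $U$. The *initial group* consists of the points of $X$ whose shadows lie in $(-\infty,u)$. This includes $O$ if $O\in X$. Each component $Y$ of $U\cap(u,\infty)$ defines one further group, consisting of the points $P\ne O$ with $I(P)\subseteq Y$. The cost of a group is the part of (7) that comes from $(-\infty,u)$ or from $Y$, respectively.

Put $\nu_j=2c\mu_j$ and $\nu=\sum_j\nu_j$. We may assume $\nu<1/60$. For each group and each layer containing type $i$, we specify an interval that contains everything the group serves. The *credit* of the group is the sum of the lengths of these intervals, weighted by the $\nu_j$.

*The initial group.* Let $y_0$ be the supremum of its heights, or 0 if it is empty. Its points have $x\le u$, so in layer $j$ it serves only points of $[0,u+b_{ij}y_0/c]$. By (1), $\sum_j\mu_jb_{ij}\le1/2$. Its credit is therefore at most $\nu u+y_0$.

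Since $[0,u)\subseteq U$, its cost is at least $0.39u$. By (6), its cost is also at least $1.1y_0$. Averaging these bounds with weights $1/22$ and $21/22$ gives
$$\text{cost}\ge u/60+1.05\,y_0.$$
So the cost is at least the credit, and equality requires $u=y_0=0$. In that case the group serves no $t>0$.

*The other groups.* Consider the group of a component $Y$. It becomes compact when $O$ is added, so it has a highest point $P=(x,y)$. We have $x>0$. Put $z=|Y|-|I(P)|$. Every point $P'=(x',y')$ of the group satisfies
$$x_F^-(P')\ge x_F^-(P)-z,\qquad x_F^+(P')\le x_F^+(P)+z,$$
and hence $|x'-x|\le3(y-y')+2z$. For small $c$ we have $a_{ij}/c\ge3$ and $b_{ij}/c\ge3$. By (5), the group then serves only points of
$$[x-a_{ij}y/c-2z,\;x+b_{ij}y/c+2z]\tag{8}$$
in layer $j$. Its credit is at most $2y+4\nu z$. On the other hand, (4) gives
$$\text{cost}\ge\lambda_F|Y|+\lambda_C|I'(P)|=2y+\lambda_Fz+\lambda_C\max\bigl(0,\,x_C^-(P)-x_C^+(P)\bigr).$$
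Again the cost is at least the credit. Equality requires $z=0$ and $y\ge cx$.

*Summation.* By (L), the credits of all groups at all sites sum to at least $\sum_j\nu_j|G_j|=\Delta$. Their costs sum to at most $\operatorname{ex}(\pi)\le\Delta$. Hence cost equals credit for every group, and the total is $\Delta$.

For each non-initial group at $O_i$, with highest point $(x,y)$, take the tile of type $i$ with pin $x$ and size $y/c$. Then $y\ge cx>0$ is (T1). Since $z=0$, the intervals of this tile are those in (8). Initial groups serve no $t>0$, so (T2) follows.

Finally, the total credit is exactly $\sum_j\nu_j|G_j|$. So in each exact layer the lengths of the intervals sum to $|G_j|$. As they cover $G_j\setminus\{0\}$, they satisfy (T3). □

## 5. Undecidability of the lawn mowing problem

**Theorem 2.** *Let $K$ be a convex body in the plane, and let $\eta>0$. There are a rational number $L$ and a nonconvex, $x$-monotone simple polygon $\chi$ with rational vertices, containing $K$ and lying within distance $\eta$ of $K$, with the following property. For the cutter $\chi$, deciding whether $\ell^*(R)\le L$ is $\Pi_1$-complete. This holds even for connected regions $R$ that have a bounded number of vertices and lie in a fixed box.*

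We attach the wedges to a convex polygon as teeth. The grass will force the tour to follow a pentagon, one edge of which carries the sites. One vertex of the pentagon is slightly reflex, so that the teeth for (F) and (C) can reach this edge one at a time.

Take the tiling system of Theorem 1, with types $1,\dots,n$ and layers $1,\dots,J$. Put $\Lambda=1000n$. We use a small angle $\theta>0$ with rational sine and cosine. It is chosen after all the other constants except $c$, which is chosen last. Let $\Phi$ be the rotation taking $(1,0)$ to $e_0$.

*The cutter.* Let $B$ be the convex hull of the cells of a fine rational grid that meet $-K$. We may assume that $B$ lies within distance $\eta/2$ of $-K$. It has a horizontal bottom edge and a horizontal top edge, with midpoints $m_-$ and $m_+$.

Magnify the picture by a large integer factor, to be undone at the end. We may then assume that $\eta>24$. We may also assume that $B$ contains the upper half-disk about $m_-$ and the lower half-disk about $m_+$, both of radius $40\Lambda(J+1)$. Put
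$$g_j=m_-+(20\Lambda j,-10),\qquad g_F=m_++(0,10),\qquad g_C=g_F+\Phi\bigl(\tfrac32\Lambda,\tfrac14\Lambda\sin\theta\bigr).$$

The *lower teeth of layer $j$* are the parts of the wedges $g_j+O_i+W_{ij}$ below the bottom edge of $B$. The *floor tooth* and the *ceiling tooth* are the parts of $g_F+W_F$ and $g_C+W_C$ above the top edge. We call these two the *upper teeth*.

Let $N$ be the union of $B$ and all the teeth, and let $\chi=-N$. For small $\theta$ and $c$, the teeth are disjoint and have heights between 9 and 11. So $\chi$ has the shape required in Theorem 2.

*The pentagon.* Fix a rational $H\ge\operatorname{diam}B+30$. Fix an angle $\gamma>0$ with rational sine and cosine such that $2H\tan\gamma\le1$. Consider the points
$$(-2\Lambda,0),\qquad(\Lambda,0),\qquad(\Lambda+3\Lambda\cos\theta,\;3\Lambda\sin\theta).$$
Complete them to a pentagon by two points on the line $y=-2H$, so that the right side has slope $-\tan\gamma$ and the left side has slope $\tan\gamma$.

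Let $\Pi=V_1V_2V_3V_4V_5$ be the image of this closed curve under $\Phi$, with $V_1,V_2,V_3$ the images of the three listed points. The edge $V_1V_2$ lies on the base and contains the sites. The vertex $V_2$ is reflex. As $\theta,c\to0$, the curve $\Pi$ tends to a trapezoid $\Pi_0$, whose top edge runs from $(-2\Lambda,0)$ to $(4\Lambda,0)$.

All edges of $\Pi$ have rational length. Set
$$L=|\Pi|+\Delta.$$
This does not depend on $m$, since layers of weight 0 do not contribute to $\Delta$.

*The region.* The *test points* are
$$\begin{aligned}
p_F(i,t)&=O_i+F(t)-g_F&&(-10\le t\le10),\\
p_C(i,t)&=O_i+(t,ct)-g_C&&(0\le t\le10),\\
p_j(t)&=(t,0)-g_j&&(t\in G_j).
\end{aligned}$$
For such a point $p$, the appropriate teeth of $p+N$ are in the positions specified by (F), (C) or (L).

Sweep the test points of the first two kinds upward by 12, and those of the third kind downward by 12. This produces finitely many parallelograms. Let $R_m$ be their union with $\Pi'+\chi$, where $\Pi'$ is the path $V_2V_3V_4V_5V_1$.

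If $p$ is the far end of one of these sweeps, then $V_2$ is interior to $p+B$. So $p$ is interior to $V_2+\chi$. It follows that $R_m$ has connected interior. Only two of the parallelograms depend on $m$, so the regions $R_m$ have boundedly many vertices and lie in a fixed box.

**Lemma 6.** *If the tiling system for $m$ has a solution, then $\ell^*(R_m)\le L$. Moreover, for every $\varepsilon>0$, the region $R_m$ has a polygonal lawn mower tour of length at most $L+\varepsilon$.*

**Proof.** Replace the edge $V_1V_2$ of $\Pi$ by a path from Lemma 4. The resulting tour has the required length and mows $\Pi'+\chi$. For each test point $p$, it meets a tooth of $p+N$ within vertical distance 1 of the tip. As $p$ moves through its sweep, the same point of the tour stays in that tooth or in the adjoining half-disk of $p+B$. So the parallelograms are mowed as well. □

**Lemma 7.** *One can choose $\theta$, and then $c$, independently of $m$, so that the following holds. If $R_m$ has a lawn mower tour $\Gamma$ of length at most $L$, then the tiling system for $m$ has a solution.*

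**Proof.** We find a subpath of $\Gamma$ to which Lemma 5 applies. All estimates below are uniform in $m$ and $\Gamma$.

*The tour follows the trapezoid.* Every vertex of $\operatorname{conv}\Pi+\operatorname{conv}\chi$ lies in some $V_k+\chi$, and so it is mowed. Hence $\operatorname{conv}\Gamma+\operatorname{conv}\chi$ contains $\operatorname{conv}\Pi+\operatorname{conv}\chi$. Comparing support functions gives
$$\operatorname{conv}\Gamma\supseteq\operatorname{conv}\Pi.\tag{9}$$

Let $\theta,c\to0$, so that $L\to|\Pi_0|$. Any limit of such tours has length at most $|\Pi_0|$, and its convex hull contains $\Pi_0$. It therefore runs once around $\Pi_0$. By compactness, for small $\theta$ and $c$ the tour $\Gamma$ is uniformly as close as we wish to one traversal of $\Pi_0$. We orient it clockwise.

Let $d_k$ be the unit direction of $V_kV_{k+1}$, with indices modulo 5, and put $u_k=d_{k-1}-d_k$. For $k\ne2$, choose a point $V_k'$ of $\Gamma$ that maximizes the scalar product with $u_k$. By (9),
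$$u_k\cdot(V_k'-V_k)\ge0.\tag{10}$$
The limit of $u_k$ has a unique maximizer on $\Pi_0$, namely the corresponding corner. So $V_k'$ is close to $V_k$. The points $V_1',V_3',V_4',V_5'$ thus divide $\Gamma$ into four arcs, each close to a side of $\Pi_0$.

*Only teeth can be hit.* Let $p=p_j(t)$. Then $p+B$ and the upper teeth of $p+N$ lie in $y\ge10$. The lower teeth of layers other than $j$ lie in $|x|\ge19\Lambda$, with tips at heights tending to 0. All these sets stay a fixed positive distance from $\Pi_0$. So $\Gamma$ can meet $p+N$ only in the teeth of layer $j$.

Next let $p$ be a point $p_F(i,t)$, a point $p_C(i,t)$, or the point $p_*=V_2-g_F$, which belongs to $V_2+\chi\subseteq R_m$. Then $p+B$ and the lower teeth lie in $[-2H,2H]\times[-H-1,-9]$. This box is strictly inside $\Pi_0$. So $\Gamma$ can meet $p+N$ only in the two upper teeth.

In all these cases, the teeth in question lie in $[-\frac32\Lambda,3\Lambda]\times[-12,12]$. So only the arc from $V_1'$ to $V_3'$ can meet them. We now fix $\theta$ so small that all the statements so far hold for all sufficiently small $c$.

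*The tour passes the reflex vertex.* Choose a point $V_2'$ of $\Gamma$ in $p_*+N$. It lies between $V_1'$ and $V_3'$, in an upper tooth. The floor tooth of $p_*+N$ has its tip at $V_2$, and the ceiling tooth has its tip at $V_2+g_C-g_F$.

Since $\theta$ is small, $u_2=\Phi(1-\cos\theta,-\sin\theta)$ points almost straight down. Its scalar product with a vector $v$ of $W_F$ or $W_C$ is thus at least a fixed positive multiple of $|v|$. Furthermore,
$$u_2\cdot(g_C-g_F)=\tfrac32\Lambda(1-\cos\theta)-\tfrac14\Lambda\sin^2\theta\ge\tfrac12\Lambda\sin^2\theta.$$
So (10) also holds for $k=2$, and its left side can tend to 0 only if $V_2'-V_2\to0$.

Let $E_k\ge0$ be the length of the arc from $V_k'$ to $V_{k+1}'$, minus $d_k\cdot(V_{k+1}'-V_k')$. Summation by parts gives
$$\sum_kE_k+\sum_ku_k\cdot(V_k'-V_k)=|\Gamma|-|\Pi|\le\Delta.\tag{11}$$
Every term on the left is nonnegative.

Now let $c\to0$ with $\theta$ fixed. Then $\Delta\to0$, so $V_2'-V_2\to0$. The $k$th arc moves backward along $d_k$ by at most $E_k$, and sideways by at most $\sqrt{2LE_k}$. Hence the first two arcs lie within $o(1)$ of the rays from $V_2$ through $V_1$ and through $V_3$, respectively.

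*The first arc is valid.* Let $\pi$ be the arc from $V_1'$ to $V_2'$. We measure positions along the base and heights above it.

For $p=p_F(i,t)$, the ceiling tooth of $p+N$ lies beyond position $\frac32\Lambda$. Its tip has height $\frac14\Lambda\sin\theta+o(1)$. There the second ray has height at least $\frac12\Lambda\tan\theta$, and the first ray has ended. So $\Gamma$ misses this tooth and must meet the floor tooth.

For $p=p_C(i,t)$, the floor tooth lies to the left of position $-\Lambda$. Its tip has height $-\frac14\Lambda\sin\theta+o(1)$. So $\Gamma$ misses this tooth and must meet the ceiling tooth.

Thus every test point is mowed by one of its intended teeth. These teeth stand at the sites, where only $\pi$ can meet them. So $\pi$ satisfies (F), (C) and (L). It stays within $o(1)$ of the base, and $\operatorname{ex}(\pi)=E_1\le\Delta$ by (11). Lemma 5 gives a solution. □

**Proof of Theorem 2.** Fix $\theta$ and $c$ as in Lemma 7. The region $R_m$ is computable from $m$ and finitely many fixed rational constants. By Theorem 1 and Lemmas 6 and 7,
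$$\ell^*(R_m)\le L\iff\mathcal M\text{ runs forever from }(m,0).$$
Undoing the magnification gives hardness for the required cutter. Lemma 1 gives membership in $\Pi_1$. □

As with the NP-hardness result of [2], holes in the region can be avoided.

**Corollary 1.** *For the cutter and the bound $L$ of Theorem 2, deciding whether $\ell^*(R)\le L$ is $\Pi_1$-complete for simple polygons $R$.*

**Proof.** The proof of Lemma 7 uses only that $\Gamma$ mows the test points, the point $p_*$, and the vertices of $\operatorname{conv}\Pi+\operatorname{conv}\chi$. So any region that contains this set and is contained in $R_m$ can replace $R_m$.

The set consists of finitely many disjoint polygonal arcs and points. Enclose each arc in a thin part of its parallelograms, and each point in a small triangle contained in $R_m$. This gives pairwise disjoint simple polygons.

Since the interior of $R_m$ is connected, some path in it joins two of these polygons and otherwise avoids them all. A thin corridor along this path merges the two into one simple polygon. Repeat until one polygon remains. All vertices can be chosen rational, so a suitable polygon can be found from $m$ by exhaustive search. □

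The tours of length $L$ in Lemma 6 have infinitely many bends. Undecidability does not depend on admitting such tours.

**Corollary 2.** *For the cutter and the bound $L$ of Theorem 2, it is undecidable whether the infimum of the lengths of the polygonal lawn mower tours of a given simple polygon is at most $L$.*

**Proof.** Use the polygons of Corollary 1. If $\mathcal M$ runs forever, the infimum is at most $L$ by Lemma 6. Otherwise it is at least $\ell^*(R)$, which exceeds $L$. □

## 6. Conclusion

We have shown that the exact lawn mowing problem is undecidable for certain fixed nonconvex cutters, and that such cutters occur arbitrarily close to every convex shape. An exact algorithm for the square or the disk would therefore have to use a property that small perturbations of the cutter destroy. Several questions remain.

1. Is the problem decidable for convex cutters, and in particular for the square and the disk? Our construction uses many teeth that point in the same direction, which a convex cutter cannot have.
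2. Does undecidability hold for rectilinear motion? Lemmas 2 and 3 rely on Euclidean length.
3. Does it hold for milling, where the cutter must stay inside the region? Our tours pass freely over points that are not grass.
4. How few vertices can a cutter with an undecidable lawn mowing problem have? Ours contains the program of a universal machine in its teeth. It may be possible to move the program into the region.
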